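\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asump}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bV}{\mathbb V}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\tS}{\widetilde S}
\newcommand{\hS}{\widehat S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{Inexact projected gradient methods with variable metrics\\ beyond convexity: an exponential barrier\\ and a convergence theory on manifolds}
\author{Claude}
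\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inexact projected preconditioned gradient methods replace each projection by a few preconditioning cycles for a Schur complement, and they update the metric at every iteration. Their Lyapunov theory assumes a strongly convex objective and affine constraints. We show that without convexity across the constraint set, inexactness and variable metrics together cause an exponential slowdown. Let the metrics stay within a factor $\Theta$ of a fixed one, and let $\delta$ be the inexactness level. Any method that applies only the current preconditioners, with one cycle per iteration, needs in the worst case $\exp((\pi/2+o(1))\delta\sqrt\Theta)$ iterations per digit as $\delta\to0$ and $\delta\sqrt\Theta\to\infty$. This includes flexible Krylov methods with unlimited memory. For reaching the constraint set the constant $\pi/2$ is optimal. For any number of cycles we bound the best convergence factor on both sides through a complete elliptic integral, and we find the exact speed of variation of the metrics at which the barrier appears. We then show that one product with a reference metric per iteration removes the barrier. The resulting method converges for nonconvex objectives on manifolds, for every $\Theta$ and every $\delta<1$, with complexity polynomial in $\Theta$ and $1/(1-\delta)$.
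\end{abstract}

\section{Introduction}
Let $\bV$ and $\bQ$ be real Hilbert spaces. For continuously differentiable maps $f:\bV\to\mathbb R$ and $c:\bV\to\bQ$, we consider
\begin{equation}\label{prob}
\min_{u\in\bV} f(u)\qquad\text{subject to}\quad c(u)=0 .
\end{equation}
We write $\mC$ for the constraint set and $B=c'(u)$ for the Jacobian. For a symmetric positive definite (SPD) operator $M$, put $\|u\|_M^2=\ip{u}{Mu}$. The relation $\preccurlyeq$ is the usual order of symmetric operators.

When \eqref{prob} comes from a partial differential equation (PDE), one wants iteration counts that do not depend on the dimension. Projected gradient methods achieve this by working in a suitable metric $M_k$, which is updated as the iteration proceeds. The $M_k$-orthogonal projection onto $\ker B$ requires the inverse of the Schur complement $S_k=BM_k^{-1}B^T$. Guo and Zou \cite{GZ} replace it by a preconditioner $\tS_k^{-1}$, for example a multigrid cycle, and obtain the inexact projection
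\begin{equation}\label{Ptilde}
\widetilde P_k=I-M_k^{-1}B^T\tS_k^{-1}B,\qquad (1-\delta)\tS_k\preccurlyeq S_k\preccurlyeq\tS_k .
\end{equation}
For $c(u)=Bu$, their inexact projected preconditioned gradient descent (IPPGD) method is
\begin{equation}\label{IPPGD}
u_{k+1}=(1-\tau)u_k+\tau\widetilde P_k\big(u_k-\alpha M_k^{-1}\nabla f(u_k)\big).
\end{equation}
They prove linear convergence to a point near the minimizer when $f$ is strongly convex, $\delta$ is small, and the deviation of the metrics from a limiting one is controlled by the error. They leave open whether the hypotheses on the metrics can be dropped, and they name nonlinear constraints and manifolds as an important direction for further work.

Variable preconditioning is best understood for definite problems. Knyazev and Lashuk \cite{KL} showed that it can slow conjugate gradients down to steepest descent, and no further. The loss caused by time-varying networks in decentralized optimization is also polynomial \cite{KGRG}. The analyses of nonlinear inexact Uzawa methods \cite{BPV,HZ} use a positive definite leading block. For strongly convex $f$ and affine constraints, Chen, Guo and Wei \cite{CGW} obtain linear rates with a running average of the Schur approximations, and Chen and Wei \cite{CW} obtain accelerated rates with a fixed one. Without definiteness, the standard theory of variable metric splitting restricts the changes of the metric by a summability condition \cite{CV}.

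For nonlinear constraints, the flows of Tanabe and Yamashita \cite{Tan,Yam} and the landing methods \cite{AP,GF} allow infeasible iterates, but their descent component is exactly tangent to a level set of $c$. Inexact Newton and sequential quadratic programming methods \cite{BCN,SR} run an inner solver until termination tests hold. One-shot methods \cite{HG} perform one inner step per iteration, using a contractive solver for a state equation. We know of no theory for \eqref{prob} that allows both a fixed inexactness level and arbitrary changes of the metric.

On a manifold, the Hessian of the Lagrangian at a minimizer is in general positive only in tangent directions. The first question is therefore what happens when convexity across the constraint set is lost. Exact projections are unaffected by this loss. Inexact projections in a fixed metric still approach an affine constraint set with the factor $\delta$. One might thus expect the two together to cost a polynomial factor, as they do for definite problems.

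Our main result is that the cost is exponential, already for affine constraints. Suppose that $I\preccurlyeq M_k\preccurlyeq\Theta I$, and that each iteration may use $m$ cycles with the current $\tS_k^{-1}$ together with all previously computed vectors. Let $\rho_\star$ be the best dimension-independent factor with which such a method can approach $\mC$. With the Chebyshev polynomial $T_m$ and the complete elliptic integral $\mathbf K$, Theorem \ref{thm:main} states that
\begin{equation}\label{law}
\frac{\eta\sqrt\Theta}{1+4\eta}\ \le\ \frac2\pi\,\rho_\star\,\mathbf K(\rho_\star)\ \le\ \eta\sqrt\Theta,
\qquad \eta=\big(T_m(2/\delta-1)^2-1\big)^{-1/2},
\end{equation}
whenever $\eta\le1$ and the left side is at least $1$. Since $\mathbf K$ has a logarithmic singularity at $1$, the gap $1-\rho_\star$ is roughly $e^{-\pi\eta\sqrt\Theta}$. For $m=1$ and small $\delta$, we have $\eta\approx\delta/2$. The lower bound holds for every constraint operator of infinite rank, with a sequence of metrics fixed in advance. It does not need large jumps: Theorem \ref{thm:speed} gives the exact ratio between consecutive metrics above which the exponential behavior occurs.

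Our second result shows how to avoid the barrier. We propose a method that also multiplies by a reference metric, which it never inverts. It applies $\tS_k^{-1}$ once per iteration. For nonconvex $f$, nonlinear $c$, every $\Theta$ and every $\delta<1$, it finds an $\epsilon$-stationary point of \eqref{prob} in
\begin{equation}\label{complexity}
O\Big(\Big(\Theta+\frac{\delta\,\Theta^2}{1-\delta}\Big)\epsilon^{-2}\Big)
\end{equation}
iterations (Theorem \ref{thm:global}). At a nondegenerate minimizer the convergence is linear and the limit is exact (Theorem \ref{thm:linear}). No relation between consecutive metrics is assumed.

Section \ref{sec:methods} defines the class of methods and introduces the new one. Section \ref{sec:prelim} collects preliminaries and outlines the proofs. The lower bounds are proved in Section \ref{sec:lower} and the matching upper bound in Section \ref{sec:upper}. Section \ref{sec:manifold} treats manifolds, and Section \ref{sec:concl} concludes.

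\section{Flexible methods and the proposed method}\label{sec:methods}

\subsection{Flexible methods for affine constraints}
In this subsection and in Sections \ref{sec:prelim}--\ref{sec:upper}, we take $c(u)=Bu-b$ with $B$ bounded and surjective, and we start from $u_0=0$.

\begin{asump}\label{ass:metric}
There are $\Theta\ge1$ and $\delta\in(0,1)$ such that the SPD metric sets $\{M_k,\tS_k\}$, $k\ge0$, satisfy
\begin{itemize}
\item[\textbf{(H1)}] $I\preccurlyeq M_k\preccurlyeq\Theta I$;
\item[\textbf{(H2)}] $(1-\delta)\tS_k\preccurlyeq S_k\preccurlyeq\tS_k$, where $S_k=BM_k^{-1}B^T$.
\end{itemize}
\end{asump}

These correspond to the first two hypotheses of \cite{GZ}, when a multiple of the limiting metric there is taken as the inner product of $\bV$.

\begin{definition}\label{def:flex}
A \emph{flexible method with $m$ cycles} keeps four linear spaces, all initially zero: points and gradients in $\bV$, and residuals and multipliers in $\bQ$. During iteration $k$ it may enlarge them by finitely many of the operations
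\begin{center}
\begin{tabular}{lll}
point $u$ & $\longmapsto$ & gradient $\nabla f(u)$, gradient $M_ku$, residual $Bu-b$,\\
gradient $g$ & $\longmapsto$ & point $M_k^{-1}g$,\\
multiplier $p$ & $\longmapsto$ & gradient $B^Tp$,
\end{tabular}
\end{center}
and by at most $m$ cycles, in any order. A \emph{cycle} takes finitely many available residuals $r$ and adds the vectors $\tS_k^{-1}r$ to the multipliers. The iterate $u_{k+1}$ is a point available at the end of iteration $k$.
\end{definition}

The coefficients of the linear combinations are unrestricted. The class contains IPPGD, inexact Uzawa methods and explicit primal-dual iterations with variable preconditioners. For quadratic $f$ it also contains flexible GMRES \cite{Saad} and generalized conjugate gradients \cite{AV} on the saddle point system, with block diagonal, block triangular or constraint preconditioners built from $\{M_k,\tS_k\}$. The restriction is that a metric is applied only during its own iteration. In particular, the inner product in \textbf{(H1)} is not used to turn a point into a gradient.

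We define the \emph{optimal factor} $\rho_\star=\rho_\star(\Theta,\delta,m)$ as the infimum of those $\rho$ for which some flexible method and some constant $C$ give
\[
\dist(u_k,\mC)\le C\rho^k\dist(u_0,\mC),\qquad k\ge0,
\]
for $f=0$, all $\bV,\bQ,B,b$, and all metric sets satisfying Assumption \ref{ass:metric}.

For invertible $J$, replacing $(B,b,\tS_k)$ by $(JB,Jb,J\tS_kJ^T)$ changes neither the available points nor Assumption \ref{ass:metric}. Choosing $J=(BB^T)^{-1/2}$, we may assume in Sections \ref{sec:prelim}--\ref{sec:upper} that
\begin{equation}\label{normal}
BB^T=I,\qquad \dist(u,\mC)=\|Bu-b\|,\qquad \Theta^{-1}I\preccurlyeq S_k\preccurlyeq I .
\end{equation}

\subsection{The flow and the method on manifolds}
Now let $c$ be nonlinear, and let $R(u)$ be an SPD \emph{reference metric}, which may be constant. Define $\bar v(u)$ and $\bar p(u)$ by
\begin{equation}\label{vbar}
R\bar v+B^T\bar p=-\nabla f(u),\qquad B\bar v=-c(u).
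\end{equation}
Then $u'=\bar v(u)$ is the flow of \cite{Tan,Yam} in the metric $R$, and its equilibria are the stationary points of \eqref{prob}. We carry an approximation $(v_k,p_k)$ of $(\bar v,\bar p)$ and improve it by one inexact projection per iteration. With $B_k=c'(u_k)$, $\tau=1/(2\Theta)$, $v_0=0$ and $p_0=0$, the method is
\begin{equation}\label{method}
\begin{aligned}
g_k&=\nabla f(u_k)+R(u_k)v_k+B_k^Tp_k,\\
q_k&=\tS_k^{-1}\big(\tau(c(u_k)+B_kv_k)-B_kM_k^{-1}g_k\big),\\
v_{k+1}&=v_k-M_k^{-1}(g_k+B_k^Tq_k),\qquad p_{k+1}=p_k+\tau q_k,\qquad u_{k+1}=u_k+\alpha v_{k+1}.
\end{aligned}
\end{equation}
Like \eqref{IPPGD}, it applies $M_k^{-1}$ twice and $\tS_k^{-1}$ once. It uses no retraction. The update of $(v_k,p_k)$ is a damped form of the saddle point iteration of Bank, Welfert and Yserentant \cite{BWY}, and taking a single inner step follows the one-shot idea \cite{HG}. For affine $c$, the product $R(u_k)v_k$ is the only operation outside Definition \ref{def:flex}.

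\section{Preliminaries for the analysis}\label{sec:prelim}

\subsection{Chebyshev cycles and an elliptic integral}
Put
\begin{equation}\label{sigma}
\sigma=\frac1{T_m(2/\delta-1)},\qquad \eta=\frac{\sigma}{\sqrt{1-\sigma^2}},\qquad
\chi(\lambda)=\sigma\,T_m\Big(\frac{2-\delta-2\lambda}{\delta}\Big).
\end{equation}
Then $\chi(0)=1$ and $|\chi|\le\sigma$ on $[1-\delta,1]$. For $m=1$, we have $\sigma=\delta/(2-\delta)$ and $\eta=\delta/(2\sqrt{1-\delta})$. The symmetric operator $\hS_k^{-1}:=(I-\chi(\tS_k^{-1}S_k))S_k^{-1}$ is a polynomial of degree $m-1$ in $\tS_k^{-1}S_k$ times $\tS_k^{-1}$. It can therefore be applied with $m$ cycles. By \textbf{(H2)},
\begin{equation}\label{cheb}
\|I-S_k^{1/2}\hS_k^{-1}S_k^{1/2}\|\le\sigma<1 .
\end{equation}
The next lemma is a form of the classical sharpness of the Chebyshev bound \cite{Gre}. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:krylov}
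There are a symmetric matrix $A$ of order $m+1$ with spectrum in $[1-\delta,1]$ and nonzero orthogonal vectors $d,w$ such that $\|w\|=\eta\|d\|$ and $A^j(d+w)\perp w$ for $j=1,\dots,m$.
\end{lemma}

We shall use the binomial series
\begin{equation}\label{binom}
(1-z)^{-1/2}=\sum_{j\ge0}a_jz^j,\qquad (1-z)^{1/2}=1-\sum_{j\ge1}\check a_jz^j,\qquad
a_j=\binom{2j}{j}4^{-j},\quad \check a_j=\frac{a_j}{2j-1}.
\end{equation}
The $a_j$ decrease from $a_0=1$, and $\sum_{j\ge1}\check a_j=1$. For $0<\rho<1$ define
\begin{equation}\label{GH}
G(\rho)=\sum_{j\ge0}a_j^2\rho^{2j}=\frac1{2\pi}\int_0^{2\pi}\frac{dt}{|1-\rho e^{it}|}=\frac2\pi\mathbf K(\rho),\qquad H(\rho)=\rho\,G(\rho).
\end{equation}
The function $H$ increases continuously from $0$ to $\infty$. The standard expansion of $\mathbf K$ \cite[\S19.12]{DLMF} gives
\begin{equation}\label{Hasym}
H(\rho)=\frac1\pi\log\frac8{1-\rho}+o(1),\qquad\rho\to1 .
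\end{equation}
Since $H(\rho)\le\rho/(1-\rho^2)$, the inequality $H(\rho)\ge1$ implies $\rho^2\ge1/3$.

\subsection{Outline of proof}
Both sides of \eqref{law} come from one matrix. Section \ref{sec:upper} constructs a method whose residuals $r_t$ and multipliers $q_s$ satisfy
\[
\ip{q_s}{r_t}=\begin{cases}1,&t\le s,\\0,&t>s,\end{cases}
\qquad\qquad \|q_s\|\,\|r_{s+1}\|\le\eta\sqrt\Theta .
\]
If the residuals keep their size for $N$ iterations, these vectors factor the $N\times N$ triangular matrix of ones. In any such factorization the product of the largest norms is at least about $\pi^{-1}\log N$. Hence stagnation ends after about $e^{\pi\eta\sqrt\Theta}$ iterations.

The logarithmic growth is the classical unboundedness of triangular truncation \cite{KP,Ben}, and the extremal role of the series $(1-z)^{-1/2}$ goes back to Landau \cite{Lan}. A triangular pattern is also used to bound the length of an alternating best-response process in \cite{AADDF}.

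For the lower bound we start from the extremal factorization and build preconditioners that confine every flexible method to its two chains of subspaces. The difficulty is that the metrics must have condition numbers of order $\log^2N$ on the whole space. A sign pattern in Lemma \ref{lem:proj} provides this.

In Section \ref{sec:manifold}, the reference metric gives a norm in which every admissible inner step of \eqref{method} contracts. We add the square of this norm to Fletcher's penalty function \cite{Fle} to obtain a Lyapunov function that contains neither $M_k$ nor $\tS_k$.

\section{The lower bounds for flexible methods}\label{sec:lower}
Throughout this section, $\rho\in(0,1)$, $G=G(\rho)$ and $H=H(\rho)$. The problem is any one with
\begin{equation}\label{anyprob}
\dim\bQ=\infty,\qquad b\ne0,\qquad \nabla f(u)\in\ker B\quad\text{for all }u .
\end{equation}
Thus $f$ may be any functional of the component of $u$ in $\ker B$. It may be zero, or it may be perfectly conditioned on $\mC$.

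\subsection{A biorthogonal system}
Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell^2$, and let $Z\mathbf e_j=\mathbf e_{j+1}$. Define $L=(I-\rho Z)^{-1/2}$ by \eqref{binom}, and put
\[
w_k=L\mathbf e_k,\qquad d_k=L^{-1}\mathbf e_k,\qquad y_k=L^T\mathbf e_k .
\]
The sequences $(d_k)$ and $(y_k)$ are biorthogonal. From $L^{-2}=I-\rho Z$ and \eqref{binom} we get
\begin{equation}\label{system}
\begin{gathered}
w_k=d_k+\rho w_{k+1},\qquad
\ip{y_j}{w_k}=\begin{cases}\rho^{j-k},&j\ge k,\\0,&j<k,\end{cases}\\
\|w_k\|^2=G,\qquad\|y_k\|^2\le G,\qquad\|d_k\|^2\le\min\{G,4\}.
\end{gathered}
\end{equation}
Write $\xi_j=\ip{y_j}{x}$ for the coefficients of $x\in\ell^2$, and let $\Pi_kx=\sum_{j<k}\xi_jd_j$. Then
\begin{equation}\label{split}
x=\Pi_kx+\xi_kd_k+(I-\Pi_{k+1})x .
\end{equation}

\begin{lemma}\label{lem:proj}
For all $k\ge0$, both $\|\Pi_k\|^2$ and $\|I-\Pi_k\|^2$ are at most $1+H^2$.
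\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, let $Q$ be the orthogonal projection onto the first $k$ coordinates, so that $\Pi_k=L^{-1}QL$. Use the block decomposition given by $Q$. Let $L_{11},L_{22}$ be the diagonal blocks of $L$, and let $N$ be the lower left block of $L^{-1}$. Since $L$ is lower triangular,
\[
\Pi_k=\begin{pmatrix}I&0\\X&0\end{pmatrix},\quad X=NL_{11},
\qquad
LQL^{-1}=\begin{pmatrix}I&0\\X'&0\end{pmatrix},\quad X'=-L_{22}N .
\]
By \eqref{binom}, $L\ge0$ and $N\le0$ entrywise. Hence $X\le0\le X'$ entrywise. Moreover,
\[
LQL^{-1}-L^{-1}QL=L(QL^{-2}-L^{-2}Q)L=\rho L(ZQ-QZ)L=\rho\,w_ky_{k-1}^T ,
\]
because $ZQ-QZ=\mathbf e_k\mathbf e_{k-1}^T$. Each entry of $X$ is therefore bounded in modulus by the corresponding entry of $\rho w_ky_{k-1}^T$. Comparing Hilbert--Schmidt norms gives $\|X\|\le\rho G=H$. Both bounds now follow from the block form of $\Pi_k$.
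\end{proof}

\subsection{The metric sequences}
The next lemma reduces the lower bound to three conditions on $M_k$.

\begin{lemma}[Confinement]\label{lem:confine}
Suppose that operators $I\preccurlyeq M_k\preccurlyeq\Theta I$ on $\ell^2$ satisfy, for all $k\ge0$,
\begin{equation}\label{three}
M_k\spn\{d_j:j<k\}=\spn\{y_j:j<k\},\qquad M_kd_k\in\spn\{y_k\},\qquad \|\rho w_{k+1}\|_{M_k}=\eta\|d_k\|_{M_k}.
\end{equation}
For any problem satisfying \eqref{anyprob}, we can embed $\ell^2$ in $\bV$, extend $M_k$ by the identity, and choose $\tS_k$ satisfying \textbf{(H2)}, so that every flexible method with $m$ cycles obeys
\begin{equation}\label{lower}
\dist(u_k,\mC)\ge\frac{\rho^k}{G}\dist(u_0,\mC),\qquad k\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: reduction.}
Let $\mathbb H=\ell^2\oplus E_0\oplus E_1\oplus\cdots$, where each $E_j$ is a copy of $\mathbb R^{m-1}$. By \eqref{normal} we may identify $\bQ$ with $(\ker B)^\perp$ and $B$ with the orthogonal projection onto it. Embed $\mathbb H$ isometrically in $\bQ$ so that $b$ is a multiple of $w_0$. By scaling, we may take $b=w_0$. Extend $M_k$ by the identity outside $\ell^2$, and let $\tS_k$ be the identity outside $\mathbb H$.

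The space $\ker B$ contains all values of $\nabla f$, is invariant under $M_k^{\pm1}$, and is annihilated by $B$. Components in $\ker B$ therefore never affect the other components. It suffices to treat $\bV=\bQ=\mathbb H$, $B=I$ and $f=0$.

\textbf{Step 2: the Schur approximation.}
Put
\[
U_k=\spn\{d_j:j<k\}\oplus\bigoplus_{j<k}E_j,\qquad
Y_k=\spn\{y_j:j<k\}\oplus\bigoplus_{j<k}E_j,\qquad
F_k=\spn\{d_k,w_{k+1}\}\oplus E_k .
\]
By \eqref{three},
\begin{equation}\label{flags}
M_kU_k=Y_k,\qquad M_kU_{k+1}=Y_{k+1}.
\end{equation}
By \eqref{system} and biorthogonality, $Y_k\perp F_k$ and $y_k\perp w_{k+1}$. Thus, in the $M_k$-inner product, $U_k$ is orthogonal to $F_k$, and the complement of $w_{k+1}$ in $F_k$ is $\spn\{d_k\}\oplus E_k$.

The space $F_k$ has dimension $m+1$. By the last condition in \eqref{three}, a multiple of an isometry from $\mathbb R^{m+1}$ onto $(F_k,\|\cdot\|_{M_k})$ takes the pair $(d,w)$ of Lemma \ref{lem:krylov} to $(d_k,\rho w_{k+1})$. Transport $A$ by this map, and extend it by the identity on the $M_k$-orthogonal complement of $F_k$. The resulting operator $A_k$ is $M_k$-symmetric with spectrum in $[1-\delta,1]$. Since $d_k+\rho w_{k+1}=w_k$, it satisfies
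\begin{equation}\label{Ak}
A_k=I\ \text{ on }U_k,\qquad A_k^jw_k\in\spn\{d_k\}\oplus E_k\subset U_{k+1}\quad(1\le j\le m).
\end{equation}
Define $\tS_k^{-1}=M_kA_k$. As $S_k^{-1}=M_k$, condition \textbf{(H2)} holds.

\textbf{Step 3: the available vectors.}
We show by induction that, at the start of iteration $k$, all points lie in $U_k$, all gradients and multipliers in $Y_k$, and all residuals in $U_k+\spn\{w_k\}$. This is clear for $k=0$. Assume it for $k$, and put $K_j=U_k+\spn\{A_kw_k,\dots,A_k^jw_k\}$. We claim that, as long as at most $j$ cycles have been used in iteration $k$,
\[
\text{points lie in }K_j,\qquad\text{gradients and multipliers in }M_kK_j,\qquad\text{residuals in }K_j+\spn\{w_k\}.
\]
At the start this holds with $j=0$, by \eqref{flags}. The operations other than cycles preserve it, since $b=w_0\in U_k+\rho^kw_k$ by \eqref{system}. A cycle produces multipliers in $M_kA_k(K_j+\spn\{w_k\})=M_kK_{j+1}$. This proves the claim. Now $K_m\subset U_{k+1}$ by \eqref{Ak}. Together with \eqref{flags} and $w_k=d_k+\rho w_{k+1}$, this completes the induction.

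Finally, $y_k\perp U_k$ gives $\ip{y_k}{b-u_k}=\ip{y_k}{w_0}=\rho^k$. Hence $\|b-u_k\|\ge\rho^kG^{-1/2}=\rho^k\|b\|/G$.
\end{proof}

\begin{theorem}[Exponential barrier]\label{thm:lower}
Let $\eta\le1$, and suppose that $H(\rho)=\eta\sqrt\Theta/(1+4\eta)\ge1$. For any problem satisfying \eqref{anyprob}, there is a sequence of metric sets satisfying Assumption \ref{ass:metric} for which every flexible method with $m$ cycles obeys \eqref{lower}.
\end{theorem}
\begin{proof}
Define $M_k$ on $\ell^2$ by
\[
\|x\|_{M_k}^2=\eta^{-1}\|\Pi_kx\|^2+\beta\,\xi_k^2+\|(I-\Pi_{k+1})x\|^2,\qquad\beta=\rho^2G/\eta^2 .
\]
Lemma \ref{lem:proj} and \eqref{system}, with $1+H^2\le2H^2$, give
\[
\|x\|_{M_k}^2\le\frac{H^2}{\eta^2}(1+2\eta+2\eta^2)\|x\|^2\le\frac{H^2}{\eta^2}(1+4\eta)\|x\|^2 .
\]
The Cauchy--Schwarz inequality applied to \eqref{split}, with $\rho^2\ge1/3$, gives
\[
\|x\|^2\le\Big(\eta+\frac{\|d_k\|^2}{\beta}+1\Big)\|x\|_{M_k}^2\le(1+\eta+3\eta^2)\|x\|_{M_k}^2\le(1+4\eta)\|x\|_{M_k}^2 .
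\]
Hence $I\preccurlyeq(1+4\eta)M_k\preccurlyeq\Theta I$.

It remains to check \eqref{three}, which is unaffected by scaling $M_k$. For $x\in\spn\{d_j:j<k\}$ we have $M_kx=\eta^{-1}\Pi_k^Tx\in\spn\{y_j:j<k\}$, and both spaces have dimension $k$. Next, $M_kd_k=\beta y_k$ and $\|d_k\|_{M_k}^2=\beta$. Finally, $\Pi_{k+1}w_{k+1}=0$, so $\|\rho w_{k+1}\|_{M_k}^2=\rho^2G=\eta^2\beta$. Lemma \ref{lem:confine} now applies to $(1+4\eta)M_k$.
\end{proof}

Consecutive metrics in this proof differ by a large factor. We now restrict the speed of variation by requiring, for some $\vartheta\ge1$,
\begin{equation}\label{speed}
\vartheta^{-1}M_k\preccurlyeq M_{k+1}\preccurlyeq\vartheta M_k,\qquad k\ge0 .
\end{equation}

\begin{theorem}[Critical speed of variation]\label{thm:speed}
Fix $\delta\in(0,1)$, $m\ge1$ and $\vartheta\ge1$.
\begin{itemize}
\item[(i)] Let $\vartheta\sigma^2<1$. Under Assumption \ref{ass:metric} and \eqref{speed}, the iteration $u_{k+1}=u_k-M_k^{-1}B^T\hS_k^{-1}(Bu_k-b)$ satisfies $\dist(u_k,\mC)\le\sqrt\Theta\,(\sigma\sqrt\vartheta)^k\dist(u_0,\mC)$.
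\item[(ii)] Let $\vartheta\sigma^2>1$. There is $c_0=c_0(\vartheta,\sigma)>0$ with the following property for all large $\Theta$. For any problem satisfying \eqref{anyprob}, there are metric sets satisfying Assumption \ref{ass:metric} and \eqref{speed} for which every flexible method with $m$ cycles obeys \eqref{lower} with $H(\rho)=c_0\sqrt\Theta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{cheb}, the residual contracts by $\sigma$ in the $S_k^{-1}$-norm. By \eqref{speed}, $S_{k+1}^{-1}\preccurlyeq\vartheta S_k^{-1}$. Conclude with \eqref{normal}.

(ii) Fix $t$ with $\sigma^{-2}<t<\vartheta$, so that $1/(t-1)<\eta^2$. Below, $H\ge1$, and $C$ depends only on $t,\vartheta,\sigma$. Define $\|x\|_{M_k}^2=N_k(x)^2+\beta\,\Sigma_k(x)$, where
\[
N_k(x)^2=\|\Pi_kx\|^2+\|(I-\Pi_{k+1})x\|^2,\qquad
\Sigma_k(x)=\sum_{j\ge0}t^{-|j-k|}\xi_j^2,\qquad
\beta=\frac{\rho^2G}{\eta^2-\rho^2/(t-\rho^2)} .
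\]
Then $H/C\le\beta\le CH$. As in the previous proof, Lemma \ref{lem:proj} and \eqref{split} give $C^{-1}I\preccurlyeq M_k\preccurlyeq CH^2I$. A fixed multiple of $M_k$ thus satisfies \textbf{(H1)} when $H=c_0\sqrt\Theta$ and $c_0$ is small. The first two conditions in \eqref{three} hold as before, with $M_kd_k=\beta y_k$. The third holds because, by \eqref{system},
\[
\|\rho w_{k+1}\|_{M_k}^2=\rho^2G+\beta\sum_{i\ge1}t^{-i}\rho^{2i}=\eta^2\beta .
\]

To check \eqref{speed}, note that passing from $k$ to $k+1$ changes the pair $(\Pi_kx,(I-\Pi_{k+1})x)$ by $(\xi_kd_k,-\xi_{k+1}d_{k+1})$. Since $\|d_j\|\le2$, we get $|N_{k+1}-N_k|^2\le4t\min\{\Sigma_k,\Sigma_{k+1}\}$. Young's inequality and $\Sigma_{k+1}\le t\Sigma_k$ give
\[
\|x\|_{M_{k+1}}^2\le\vartheta N_k(x)^2+(C+t\beta)\Sigma_k(x).
\]
The same holds with $k$ and $k+1$ exchanged. For large $\Theta$ we have $C+t\beta\le\vartheta\beta$, which is \eqref{speed}. Lemma \ref{lem:confine} finishes the proof.
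\end{proof}

\begin{remark}
We add two comments on Theorem \ref{thm:lower}.
\begin{itemize}
\item The span of $w_0$ and of $d_j,y_j,E_j$ for $j<N$ is invariant under $M_k$ and $A_k$ for $k<N$. Its dimension is at most $(m+1)N+1$. Hence \eqref{lower} holds for $k\le N$ as soon as $\dim\bQ>(m+1)N$. For a discretized PDE, the worst-case iteration count is thus proportional to the number of constraints until that number is exponentially large.
\item Let $f(u)=\frac12\|Pu\|^2$, where $P$ is the orthogonal projection onto $\ker B$. With any one of the preconditioners $\operatorname{diag}(M_k,\tS_k)$, the saddle point operator has its spectrum in $\{\lambda\in\mathbb R:1-\delta\le\lambda^2\le1\}$. For small $\delta$, each preconditioner is therefore nearly perfect. Used in succession, they hold flexible GMRES to the rate \eqref{lower}.
\end{itemize}
\end{remark}

\section{The optimal convergence factor}\label{sec:upper}
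We now construct a flexible method that matches Theorem \ref{thm:lower}. Write $r_j=Bu_j-b$. Iteration $k$ has two steps.
\begin{enumerate}
\item Let $\bar u$ minimize $\|Bu-b\|_{\hS_k^{-1}}$ over the affine hull of $u_0,\dots,u_k$, and put $\bar r=B\bar u-b$. If $\bar r=0$, set all later iterates equal to $\bar u$. Otherwise put $q_k=\hS_k^{-1}\bar r/\ip{\hS_k^{-1}\bar r}{\bar r}$.
\item Set $u_{k+1}=\bar u-M_k^{-1}B^Tp$, where $p\in\spn\{q_0,\dots,q_k\}$ is determined by $r_{k+1}\perp q_0,\dots,q_k$.
\end{enumerate}
The first step applies $\hS_k^{-1}$ to $r_0,\dots,r_k$, which takes $m$ cycles. The second step is a Galerkin system for the SPD operator $S_k$. All coefficients are computed from pairings of multipliers with residuals. Since the work per iteration grows with $k$, the method serves only to determine $\rho_\star$. Put $\Lambda=\eta\sqrt\Theta$.

\begin{lemma}\label{lem:triangle}
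Until the method terminates, $\ip{q_s}{r_t}=1$ for $t\le s$, $\ip{q_s}{r_t}=0$ for $t>s$, and $\|q_s\|\|r_{s+1}\|\le\Lambda$. In particular, $\|r_{s+1}\|\le\Lambda\|r_t\|$ for $t\le s$.
\end{lemma}
\begin{proof}
Optimality in the first step gives $\ip{\hS_s^{-1}\bar r}{r_t-\bar r}=0$ for $t\le s$, which is the first identity. The second is imposed in the second step.

Put $y=S_s^{-1/2}\bar r$ and $z=S_s^{1/2}\hS_s^{-1}\bar r$, and let $\varphi$ be the angle between them. By \eqref{cheb}, $\|y-z\|\le\sigma\|y\|$, so $\varphi$ is acute and $\sin\varphi\le\sigma$. We have
\[
\|q_s\|_{S_s}=\frac{\|z\|}{\ip yz}=\frac1{\|y\|\cos\varphi}.
\]
The second step minimizes $\|\bar r-S_sp\|_{S_s^{-1}}$ over a space that contains $q_s$. Hence $\|r_{s+1}\|_{S_s^{-1}}\le\|y\|\sin\varphi$. The product of these two norms is at most $\tan\varphi\le\eta$, and \eqref{normal} gives $\|q_s\|\|r_{s+1}\|\le\Lambda$. The last claim follows from $1\le\|q_s\|\|r_t\|$.
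\end{proof}

\begin{lemma}\label{lem:upper}
If $H(\rho)>\Lambda$, then $\|r_N\|\le C\rho^N\|r_0\|$ for all $N$, with $C$ depending only on $\rho$ and $\Lambda$.
\end{lemma}
\begin{proof}
Let $\psi_j$, $j\in\mathbb Z$, be the Fourier coefficients of $\psi(z)=(1-\rho\bar z)^{1/2}(1-\rho z)^{-1/2}$ on the unit circle. For $j\ge0$, \eqref{binom} gives
\[
\psi_j=\rho^j\Big(a_j-\sum_{i\ge1}\check a_ia_{i+j}\rho^{2i}\Big)\ge0 .
\]
The sum $\sum_{j\ge0}\psi_j\rho^j$ is the mean of $\psi(z)/(1-\rho\bar z)=|1-\rho z|^{-1}$, so it equals $G(\rho)$.

Put $x_t=\|r_t\|$ and $\bar\Lambda=\max\{1,\Lambda\}$. Suppose that $x_N>\bar\Lambda^2\rho^Nx_0$. Then the method has not terminated, and $x_0,\dots,x_N>0$. Since $|\psi|=1$, Parseval's identity gives
\[
\sum_{s,t=0}^{N-1}\psi_{s-t}\ip{\mathbf y_s}{\mathbf z_t}\le\Big(\sum_s\|\mathbf y_s\|^2\Big)^{1/2}\Big(\sum_t\|\mathbf z_t\|^2\Big)^{1/2}
\]
for any vectors $\mathbf y_s,\mathbf z_t\in\bQ$. Take $\mathbf y_s=x_{s+1}q_s$ and $\mathbf z_t=r_t/x_t$. By Lemma \ref{lem:triangle},
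\begin{equation}\label{toeplitz}
\sum_{j=0}^{N-1}\psi_j\sum_{t=0}^{N-1-j}\frac{x_{t+j+1}}{x_t}\le\Lambda N .
\end{equation}
The same lemma gives $x_N/\bar\Lambda\le x_i\le\bar\Lambda x_0$ for $0\le i\le N$. Therefore
\[
\prod_{t=0}^{N-1-j}\frac{x_{t+j+1}}{x_t}=\frac{x_{N-j}\cdots x_N}{x_0\cdots x_j}\ge\Big(\frac{x_N}{\bar\Lambda^2x_0}\Big)^{j+1}\ge\rho^{N(j+1)} .
\]
Applying the arithmetic-geometric mean inequality to the inner sums in \eqref{toeplitz}, we obtain
\[
\sum_{j=0}^{N-1}\psi_j\Big(1-\frac jN\Big)\rho^{N(j+1)/(N-j)}\le\Lambda .
\]
The left side depends only on $\rho$ and $N$. By dominated convergence it tends to $\rho G(\rho)=H(\rho)>\Lambda$. Hence $N\le N_0$ for some $N_0=N_0(\rho,\Lambda)$. For $N\le N_0$ we use $x_N\le\bar\Lambda x_0$.
\end{proof}

\begin{theorem}[Optimal convergence factor]\label{thm:main}
For all $\Theta$, $\delta$ and $m$, we have $H(\rho_\star)\le\eta\sqrt\Theta$, and in particular $\rho_\star<1$. If $\eta\le1$ and $\eta\sqrt\Theta\ge1+4\eta$, then
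\[
\frac{\eta\sqrt\Theta}{1+4\eta}\le H(\rho_\star)\le\eta\sqrt\Theta .
\]
Consequently, as $\eta\sqrt\Theta\to\infty$ with $\eta\le1$,
\begin{equation}\label{explaw}
\frac{\pi\eta\sqrt\Theta}{1+4\eta}-o(1)\le\log\frac8{1-\rho_\star}\le\pi\eta\sqrt\Theta+o(1).
\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from Lemma \ref{lem:upper} and \eqref{normal}. The lower bound is Theorem \ref{thm:lower} with $f=0$. Then \eqref{Hasym} gives \eqref{explaw}.
\end{proof}

\begin{remark}
The transition occurs at $\eta\sqrt\Theta\approx1$, that is, near $m=\log\Theta/(2\operatorname{arccosh}(2/\delta-1))$ cycles, and it is abrupt. Take $\delta=1/2$ and $\Theta=10^4$. For $m=3$, the theorem gives $\rho_\star<0.8$. For $m=2$, it gives $1/(1-\rho_\star)>10^5$. For $m=1$, it gives $1/(1-\rho_\star)>10^{18}$.
\end{remark}

\section{The convergence analysis on manifolds}\label{sec:manifold}
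We return to the nonlinear problem \eqref{prob} and the method \eqref{method}.

\subsection{Assumptions on the problem and the metric sequence}
Fix $R_0>0$. Let $F=f(u_0)+R_0$ if $c(u_0)=0$, and $F=\infty$ otherwise. Put
\[
\mD=\{u:\ \|c(u)\|\le\|c(u_0)\|+R_0,\ \ f(u)\le F\}.
\]

\begin{asump}\label{ass:manifold}
Conditions \textbf{(A1)} and \textbf{(A2)} hold on the set of points within distance $R_0$ of $\mD$, and \textbf{(A3)} holds for all $k$.
\begin{itemize}
\item[\textbf{(A1)}] The functional $f$ is bounded below, and $\nabla f$, $B$ and $R$ are bounded and Lipschitz continuous.
\item[\textbf{(A2)}] The operators $R$ and $BB^T$ are uniformly positive definite.
\item[\textbf{(A3)}] We have $R(u_k)\preccurlyeq M_k\preccurlyeq\Theta R(u_k)$, and \textbf{(H2)} holds with $B=B_k$.
\end{itemize}
\end{asump}

The metric sets may depend on the history in any way. In this section, $C$ denotes positive constants that depend only on $R_0$, $\|c(u_0)\|$, $f(u_0)$ and the bounds in \textbf{(A1)} and \textbf{(A2)}. They do not depend on $\Theta$, $\delta$, the step size or the dimension.

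Put $S_R=BR^{-1}B^T$, and define
\[
\lambda(u)=-S_R^{-1}BR^{-1}\nabla f(u),\qquad \grad f(u)=R^{-1}(\nabla f(u)+B^T\lambda(u))\in\ker B .
\]
Solving \eqref{vbar} gives
\begin{equation}\label{resid}
\bar v=-\grad f-R^{-1}B^TS_R^{-1}c,\qquad \|\bar v\|_R^2=\|\grad f\|_R^2+\|c\|_{S_R^{-1}}^2 .
\end{equation}
Thus $\|\bar v(u)\|$ measures both stationarity and infeasibility, and we call $u$ \emph{$\epsilon$-stationary} if $\|\bar v(u)\|\le\epsilon$. On every ball of radius $R_0$ centered in $\mD$, the maps $\lambda$, $\bar v$ and $\bar p$ are bounded by $C$ and Lipschitz with constant $C$.

\subsection{Lyapunov analysis}
Set
\[
\nu=\frac{8\Theta\delta}{1-\delta},\qquad\omega=\frac1{24\Theta(1+\nu)} .
\]
For $z=(x,y)\in\bV\times\bQ$, with $B$ and $R$ evaluated at $u$, define
\begin{gather*}
\mE^{(1)}=\|x\|_R^2+\|B^Ty\|_{R^{-1}}^2,\qquad
\mE^{(2)}=\|Rx+B^Ty\|_{R^{-1}}^2+(1-\tau)\|B^Ty\|_{R^{-1}}^2,\\
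\tn z_u^2=\frac{\mE^{(1)}+\nu\,\mE^{(2)}}{1+\nu}.
\end{gather*}
The form $\mE^{(2)}$ is a weighted sum of a primal and a dual gap, a device familiar from \cite{HL}. Since $\tau\le1/2$, we have $\mE^{(1)}/6\le\mE^{(2)}\le3\mE^{(1)}$. Hence, on the balls above,
\begin{equation}\label{equiv}
C^{-1}\|z\|\le\tn z_u\le C\|z\|,\qquad\big|\tn z_u-\tn z_{u'}\big|\le C\|u-u'\|\,\|z\| .
\end{equation}
Write $z_k=(v_k,p_k)$, $\bar z=(\bar v,\bar p)$, $\bar v_k=\bar v(u_k)$ and $\zeta_k=\tn{z_k-\bar z(u_k)}_{u_k}$. Note that $\zeta_0\le C$.

\begin{lemma}[Contraction of the inner step]\label{lem:inner}
If $u_k\in\mD$, then $\tn{z_{k+1}-\bar z(u_k)}_{u_k}\le(1-\omega)\zeta_k$.
\end{lemma}
\begin{proof}
We drop the index $k$. The change of variables $x\mapsto R^{1/2}x$ reduces the claim to $R=I$. Put $W=M^{-1}$ and $\Delta=\tS-S$. By \textbf{(A3)},
\begin{equation}\label{WD}
2\tau I\preccurlyeq W\preccurlyeq I,\qquad 0\preccurlyeq\Delta\preccurlyeq\frac{\delta}{1-\delta}BB^T=\frac{\tau\nu}{4}BB^T .
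\end{equation}
Let $(x,y)=z_k-\bar z(u_k)$, $a=B^Ty$ and $\hat a=B^T(y+q)$. By \eqref{vbar}, $g=x+a$ and $c+Bv=Bx$. Put $\hat g=x+\hat a$, and mark updated quantities by $+$. Then \eqref{method} reads
\begin{equation}\label{inner}
x_+=x-W\hat g,\qquad a_+=(1-\tau)a+\tau\hat a,\qquad BW\hat g=\tau Bx-\Delta q .
\end{equation}
Let $D=\|\hat g\|_W^2$. By \eqref{WD}, $D\ge2\tau\|\hat g\|^2$ and $D\ge\|W\hat g\|^2$. By convexity,
\begin{equation}\label{aplus}
\|a_+\|^2\le\|a\|^2+\tau(\|\hat a\|^2-\|a\|^2).
\end{equation}

We first estimate $\mE^{(1)}$. From $x=\hat g-\hat a$ and \eqref{inner}, we have $\ip x{W\hat g}=D-\tau\ip{\hat a}x+\ip{y+q}{\Delta q}$. Therefore
\[
\|x_+\|^2\le\|x\|^2-D+\tau\big(\|\hat g\|^2-\|\hat a\|^2-\|x\|^2\big)-2\ip{y+q}{\Delta q}.
\]
By \eqref{WD} and Young's inequality,
\[
2|\ip{y+q}{\Delta q}|\le\frac\tau4\|\hat a\|^2+\nu\|q\|_\Delta^2\le\frac\tau2\big(\|\hat g\|^2+\|x\|^2\big)+\nu\|q\|_\Delta^2 .
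\]
Adding \eqref{aplus}, we obtain
\begin{equation}\label{E1}
\mE^{(1)}_+\le(1-\tau/2)\mE^{(1)}+\nu\|q\|_\Delta^2 .
\end{equation}

For $\mE^{(2)}$, write $x_++a_+=\tilde g-W\hat g$, where $\tilde g=(1-\tau)g+\tau\hat g=\hat g-(1-\tau)B^Tq$. By \eqref{inner},
$\ip{\tilde g}{W\hat g}=D-(1-\tau)(\tau\ip{\hat a-a}x-\|q\|_\Delta^2)$. Hence
\[
\|x_++a_+\|^2\le\|g\|^2+\tau\|\hat g\|^2-D+2(1-\tau)\big(\tau\ip{\hat a-a}x-\|q\|_\Delta^2\big).
\]
Now $2\ip{\hat a-a}x=\|\hat g\|^2-\|g\|^2-(\|\hat a\|^2-\|a\|^2)$. Adding $1-\tau$ times \eqref{aplus} gives
\begin{equation}\label{E2}
\mE^{(2)}_+\le\mE^{(2)}+2\tau\|\hat g\|^2-D-2(1-\tau)\|q\|_\Delta^2\le\mE^{(2)}-\|q\|_\Delta^2 .
\end{equation}
By \eqref{E1} and \eqref{E2}, the squared norm decreases by at least
\[
\frac{\tau\,\mE^{(1)}}{2(1+\nu)}\ge\frac{\tau\,\zeta_k^2}{6(1+\nu)}=2\omega\zeta_k^2 .
\]
Taking square roots finishes the proof.
\end{proof}

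For the outer step we use Fletcher's function $\Phi(u)=f(u)+\ip{\lambda(u)}{c(u)}+\frac\mu2\|c(u)\|^2$. Let $u\in\mD$ and $\|s\|\le R_0$. Expand $f+\ip{\lambda(u)}{c}+\frac\mu2\|c\|^2$ around $u$ with $\lambda(u)$ frozen, and bound the remaining term $\ip{\lambda(u+s)-\lambda(u)}{c(u+s)}$ by Lipschitz continuity. This gives
\begin{equation}\label{taylor}
\Phi(u+s)-\Phi(u)\le\ip{R\grad f}{s}+\mu\ip{c}{Bs}+C\|c\|\|s\|+C(1+\mu)\|s\|^2 ,
\end{equation}
with $C$ independent of $\mu$. By \eqref{vbar} and \eqref{resid}, the first three terms at $s=\bar v$ equal $-\|\grad f\|_R^2-\mu\|c\|^2+C\|c\|\|\bar v\|$. By \eqref{resid} and Young's inequality, we can fix $\mu\le C$ so that this expression is at most $-\|\bar v\|^2/C$.

\begin{lemma}[Error inequalities for the outer step]\label{lem:outer}
Let $\alpha=\alpha_0\omega$ with $0<\alpha_0\le1/C$. If $u_k\in\mD$ and $\zeta_k\le\zeta_0+1$, then
\begin{subequations}
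\begin{align}
\|u_{k+1}-u_k\|&\le C\alpha(\|\bar v_k\|+\zeta_k)\le R_0,\label{o0}\\
\zeta_{k+1}&\le(1-\omega/2)\zeta_k+C\alpha\|\bar v_k\|,\label{o1}\\
\|c(u_{k+1})\|&\le(1-\alpha)\|c(u_k)\|+C\alpha\zeta_k+C\alpha^2,\label{o2}\\
\Phi(u_{k+1})&\le\Phi(u_k)-\frac\alpha C\|\bar v_k\|^2+C\alpha\zeta_k^2 .\label{o3}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Put $s=u_{k+1}-u_k=\alpha v_{k+1}$. Lemma \ref{lem:inner} and \eqref{equiv} give $\|s-\alpha\bar v_k\|\le C\alpha\zeta_k$. Since $\bar v_k$ and $\zeta_k$ are bounded, \eqref{o0} follows.

By \eqref{equiv}, the Lipschitz continuity of $\bar z$ and Lemma \ref{lem:inner}, we have $\zeta_{k+1}\le(1-\omega)\zeta_k+C(1+\zeta_k)\|s\|$. Inserting \eqref{o0} gives \eqref{o1} for small $\alpha_0$. Inequality \eqref{o2} follows from Taylor's formula and $B_k\bar v_k=-c(u_k)$.

Finally, the first three terms of \eqref{taylor} are at most $-\alpha\|\bar v_k\|^2/C$ at $\alpha\bar v_k$. By \eqref{resid}, replacing $\alpha\bar v_k$ by $s$ changes them by at most $C\alpha\|\bar v_k\|\zeta_k$. The last term of \eqref{taylor} is at most $C\alpha^2(\|\bar v_k\|+\zeta_k)^2$. Young's inequality gives \eqref{o3}.
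\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption \ref{ass:manifold}, there is $\bar\alpha>0$, depending only on the same data as $C$, such that the following holds for $\alpha=\alpha_0\omega$ with $0<\alpha_0\le\bar\alpha$. The iterates of \eqref{method} stay in $\mD$, and the Lyapunov sequence $\mE_k=\Phi(u_k)+\sqrt{\alpha_0}\,\zeta_k^2$ satisfies
\begin{equation}\label{lyap}
\mE_{k+1}\le\mE_k-\frac\alpha C\big(\|\bar v_k\|^2+\zeta_k^2\big).
\end{equation}
Consequently $\sum_{k\ge0}(\|\bar v_k\|^2+\zeta_k^2)\le C/\alpha$. For $\alpha_0=\bar\alpha$, an $\epsilon$-stationary iterate appears within the number of iterations stated in \eqref{complexity}.
\end{theorem}
\begin{proof}
Assume that $u_j\in\mD$ and $\zeta_j\le\zeta_0+1$ for all $j\le k$. This is true for $k=0$. Squaring \eqref{o1} and using convexity gives
\[
\zeta_{j+1}^2\le(1-\omega/2)\zeta_j^2+C\alpha\alpha_0\|\bar v_j\|^2 .
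\]
Together with \eqref{o3}, this yields
\[
\mE_{j+1}-\mE_j\le-\alpha\Big(\frac1C-C\alpha_0^{3/2}\Big)\|\bar v_j\|^2-\alpha\Big(\frac1{2\sqrt{\alpha_0}}-C\Big)\zeta_j^2 .
\]
For small $\alpha_0$, this is \eqref{lyap} for all $j\le k$.

Iterating \eqref{o1} gives $\zeta_j\le(1-\omega/2)^j\zeta_0+C\alpha_0$ for $j\le k+1$. Inserting this in \eqref{o2} and summing, we get
\[
\|c(u_{k+1})\|\le\|c(u_0)\|+C\alpha\zeta_0/\omega+C\alpha_0\le\|c(u_0)\|+C\alpha_0 .
\]
If $c(u_0)=0$, we also have
\[
f(u_{k+1})\le\mE_{k+1}+C\|c(u_{k+1})\|\le\mE_0+C\alpha_0\le f(u_0)+C\sqrt{\alpha_0}.
\]
These constants do not depend on $k$. For small $\bar\alpha$ it follows that $u_{k+1}\in\mD$ and $\zeta_{k+1}\le\zeta_0+1$, which closes the induction.

Since $\Phi$ is bounded below on $\mD$, summing \eqref{lyap} bounds the series. Thus $\min_{k<N}\|\bar v_k\|^2\le C/(\alpha N)$, and the definition of $\omega$ gives \eqref{complexity}.
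\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
In the setting of Theorem \ref{thm:global}, every accumulation point $u^\star$ of $(u_k)$ is a stationary point of \eqref{prob}. Suppose that one of them satisfies
\begin{equation}\label{EB}
\|u-u^\star\|\le K\|\bar v(u)\|\qquad\text{for all $u$ near }u^\star .
\end{equation}
Then the whole sequence converges to $u^\star$, and
\[
\limsup_{k\to\infty}\|u_k-u^\star\|^{1/k}\le1-\frac{\alpha}{C(1+K^2)} .
\]
\end{theorem}
\begin{proof}
Theorem \ref{thm:global} gives $\bar v_k\to0$ and $\zeta_k\to0$. Hence $\bar v(u^\star)=0$, and $D_k:=\mE_k-\Phi(u^\star)$ decreases to $0$. By \eqref{taylor} at $u^\star$, we have $\Phi(u)-\Phi(u^\star)\le C\|u-u^\star\|^2$. While $u_k$ lies in a small ball on which \eqref{EB} holds, we therefore have $D_k\le C(1+K^2)(\|\bar v_k\|^2+\zeta_k^2)$. Then \eqref{lyap} and \eqref{o0} give
\[
D_{k+1}\le\Big(1-\frac\alpha{C(1+K^2)}\Big)D_k,\qquad\|u_{k+1}-u_k\|^2\le C\alpha D_k .
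\]
Start from an index at which $\|u_k-u^\star\|$ and $D_k$ are small enough. The later steps are dominated by a geometric series with a small sum, so the iterates never leave the ball. They converge to $u^\star$, and the tail of the series gives the rate.
\end{proof}

\begin{remark}
We comment on the scope of these two theorems.
\begin{itemize}
\item Condition \eqref{EB} holds if $f$ and $c$ are $C^2$ near $u^\star$ and the Hessian of the Lagrangian is coercive on $\ker B(u^\star)$. Indeed, the map $(u,p)\mapsto(\nabla f+B^Tp,c)$ then has an invertible derivative at $(u^\star,\bar p(u^\star))$ \cite{BBF}, and its value at $(u,\bar p(u))$ is $-(R\bar v,B\bar v)$.
\item Take the example of Theorem \ref{thm:lower} with $\bV=\bQ$, $B=I$ and $f=0$. With $R=I$, Assumption \ref{ass:manifold} and \eqref{EB} hold, since $\bar v(u)=b-u$. One product with $R$ per iteration thus lowers the cost per digit from exponential in $\sqrt\Theta$ to $O(\Theta+\delta\Theta^2/(1-\delta))$.
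\item If $M_k=M(u_k)$ for a Lipschitz metric $M$, one may take $R=M$ and $\Theta=1$. The complexity is then $O((1-\delta)^{-1}\epsilon^{-2})$, and $\tS_k$ may still vary arbitrarily. If $M_k$ has no such regularity, one may take a constant $R$, such as a multiple of a mass or stiffness matrix.
\item For Lipschitz gradients, the order $\epsilon^{-2}$ cannot be improved even without constraints \cite{CDHS}. We do not claim that the dependence of \eqref{complexity} on $\Theta$ and $\delta$ is optimal.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}
Without convexity across the constraint set, inexact projections and variable metrics interact exponentially. For methods that apply only the current preconditioners, the best convergence factor is described by \eqref{law}, and the barrier is present as soon as consecutive metrics may differ by more than the factor $\sigma^{-2}$. An extension of IPPGD to manifolds with polynomial complexity must therefore use more cycles, restrict the variation of the metrics, or use an operation outside Definition \ref{def:flex}. We have shown that a product with a reference metric is enough, for nonconvex objectives, nonlinear constraints and any inexactness level. Two questions remain: the exact value of $\rho_\star$ when $\eta$ is not small, and whether the upper bound in \eqref{law} can be attained with a bounded number of vectors in each cycle.

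\appendix
\section{Proof of Lemma \ref{lem:krylov}}\label{app}
Let $1-\delta=\lambda_0<\dots<\lambda_m=1$ be the extremal points of the polynomial $\chi$ in \eqref{sigma}, so that $\chi(\lambda_i)=(-1)^i\sigma$. The values at $0$ of the Lagrange basis polynomials for these nodes are $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$, and $\ell_i$ has the sign $(-1)^i$. Put
\[
A=\operat{}orname{diag}(\lambda_0,\dots,\lambda_m),\qquad r=\big(|\ell_i|^{1/2}\big)_{i=0}^m,\qquad w=\chi(A)r,\qquad d=r-w .
\]
For every polynomial $\phi$ of degree at most $m$,
\[
\ip w{\phi(A)r}=\sigma\sum_{i=0}^m\ell_i\,\phi(\lambda_i)=\sigma\phi(0).
\]
Taking $\phi(\lambda)=\lambda^j$ gives $A^j(d+w)\perp w$ for $1\le j\le m$. Taking $\phi=1-\chi$ gives $d\perp w$. Since $\|w\|=\sigma\|r\|$, we obtain $\|w\|=\eta\|d\|$. \qed

\begin{thebibliography}{99}
\bibitem{AP} P.~Ablin and G.~Peyr\'e, \emph{Fast and accurate optimization on the orthogonal manifold without retraction}, in Proc. AISTATS, 2022.
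\bibitem{AADDF} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson, \emph{Online learning and solving infinite games with an ERM oracle}, in Proc. COLT, 2023.
\bibitem{AV} O.~Axelsson and P.~S. Vassilevski, \emph{A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning}, SIAM J. Matrix Anal. Appl., 12 (1991), pp.~625--644.
\bibitem{BWY} R.~E. Bank, B.~D. Welfert, and H.~Yserentant, \emph{A class of iterative methods for solving saddle point problems}, Numer. Math., 56 (1990), pp.~645--666.
\bibitem{Ben} G.~Bennett, \emph{Schur multipliers}, Duke Math. J., 44 (1977), pp.~603--639.
\bibitem{BBF} D.~Boffi, F.~Brezzi, and M.~Fortin, \emph{Mixed Finite Element Methods and Applications}, Springer, 2013.
\bibitem{BPV} J.~H. Bramble, J.~E. Pasciak, and A.~T. Vassilev, \emph{Analysis of the inexact Uzawa algorithm for saddle point problems}, SIAM J. Numer. Anal., 34 (1997), pp.~1072--1092.
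\bibitem{BCN} R.~H. Byrd, F.~E. Curtis, and J.~Nocedal, \emph{An inexact SQP method for equality constrained optimization}, SIAM J. Optim., 19 (2008), pp.~351--369.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp.~71--120.
\bibitem{CGW} L.~Chen, R.~Guo, and J.~Wei, \emph{Transformed primal-dual methods with variable-preconditioners}, arXiv:2312.12355.
\bibitem{CW} L.~Chen and J.~Wei, \emph{Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints}, arXiv:2611.17026.
\bibitem{CV} P.~L. Combettes and B.~C. V\~u, \emph{Variable metric forward-backward splitting with applications to monotone inclusions in duality}, Optimization, 63 (2014), pp.~1289--1318.
\bibitem{Fle} R.~Fletcher, \emph{A class of methods for nonlinear programming with termination and convergence properties}, in Integer and Nonlinear Programming, North-Holland, 1970.
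\bibitem{GF} F.~Goyens and F.~Feppon, \emph{The Riemannian landing method: from projected gradient flows to SQP}, arXiv:2603.24309.
\bibitem{Gre} A.~Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979), pp.~181--193.
\bibitem{GZ} R.~Guo and J.~Zou, \emph{Inexact projected preconditioned gradient methods with variable metrics: a Lyapunov convergence theory (extended version)}, arXiv preprint, first posted June 2025.
\bibitem{HG} A.~Hamdi and A.~Griewank, \emph{Reduced quasi-Newton method for simultaneous design and optimization}, Comput. Optim. Appl., 49 (2011), pp.~521--548.
\bibitem{HL} M.~Hong and Z.-Q. Luo, \emph{On the linear convergence of the alternating direction method of multipliers}, Math. Program., 162 (2017), pp.~165--199.
\bibitem{HZ} Q.~Hu and J.~Zou, \emph{Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems}, Numer. Math., 93 (2002), pp.~333--359.
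\bibitem{KL} A.~V. Knyazev and I.~Lashuk, \emph{Steepest descent and conjugate gradient methods with variable preconditioning}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~1267--1280.
\bibitem{KGRG} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov, \emph{Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks}, arXiv:2106.04469.
\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math., 34 (1970), pp.~43--68.
\bibitem{Lan} E.~Landau, \emph{Absch\"atzung der Koeffizientensumme einer Potenzreihe}, Arch. Math. Phys., 21 (1913), pp.~42--50.
\bibitem{DLMF} F.~W.~J. Olver et al., eds., \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
\bibitem{Saad} Y.~Saad, \emph{A flexible inner-outer preconditioned GMRES algorithm}, SIAM J. Sci. Comput., 14 (1993), pp.~461--469.
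\bibitem{SR} O.~Smee and F.~Roosta, \emph{Primal-dual inexact Newton-MR for nonconvex optimization with equality constraints}, arXiv:2609.09683.
\bibitem{Tan} K.~Tanabe, \emph{A geometric method in nonlinear programming}, J. Optim. Theory Appl., 30 (1980), pp.~181--210.
\bibitem{Yam} H.~Yamashita, \emph{A differential equation approach to nonlinear programming}, Math. Program., 18 (1980), pp.~155--168.
\end{thebibliography}

\end{document}
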